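\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcql}{D_{\mathrm{CQL}}}

\title{How to Prove Policy Improvement with Unlabeled Data\\
in Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning (RL) can use transitions that lack reward labels
by giving them a reward of zero. \citet{yu2022} support this strategy,
unlabeled data sharing (UDS), with a policy improvement theorem that weighs
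reward bias against sampling error. How little is needed to prove it? We show
that it follows from a one-line consequence of the Bellman equation, used three
times, together with the inequalities of Cauchy--Schwarz and Hoeffding. The
proof imports no result from RL theory, gives explicit constants, and replaces
an invalid step in the original argument. The statement needs one correction.
Its sampling error is printed with $\Dcql$, whereas the original proof arrives
at $\Dcql+1$. We prove the theorem with $\Dcql+1$, and give a two-state example
in which the printed form is false.
\end{abstract}

\section{Introduction}

Offline RL learns a policy from a fixed set of transitions, and often only a
few of these come with rewards. UDS keeps the others, labels them with zero,
and runs a conservative offline RL method on the union. The main theorem of
\citet[Theorem~4.1]{yu2022} compares the resulting policy with the behavior
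policy of the combined data through three terms: reward bias, sampling error,
and the improvement achieved in the empirical model. Its proof tracks the wrong
rewards through separate upper and lower bounds, and relies on a perturbation
bound for state marginals from \citet{kumar2020}. Is either necessary? And why
should the error in evaluating the \emph{behavior} policy be controlled by the
states that the \emph{learned} policy visits?

In this paper, we find that neither is necessary, and that the second question
has a short answer. If the missing labels are filled in with their true means,
for the analysis only, the reward bias separates off as an identity. What
remains is to compare two policies in two models, which we do by averaging the
Bellman equation. For the learned policy, we average over its empirical state
marginal. For the behavior policy, we average over the distribution of the
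data. This shows that its normalized return is close to the mean reward of the
data in \emph{both} models.

Our main contribution is the resulting self-contained proof, which takes about
a page (Appendices~\ref{app:lemma} and~\ref{app:proof}). We also give two
examples that determine the correct form of the theorem. The first shows that
a ``$+1$'', present in the original proof but missing from the printed
statement, cannot be dropped. The second shows that any proof must use the way
the data were sampled, which \citet{yu2022} assume but do not use in their
proof.

\section{Related Work}

\textbf{Safe policy improvement.} High-probability comparisons with a baseline
policy were developed by \citet{petrik2016} and \citet{laroche2019}, among
others. The only earlier argument we know for the UDS theorem is that of
\citet{yu2022}. It builds on \citet[Theorem~3.6]{kumar2020} and \citet{yu2021},
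and through them on the matrix perturbation argument of \citet{achiam2017}. We
keep their division into a learned-policy error, an empirical improvement and a
behavior-policy error, and we keep the Cauchy--Schwarz step of
\citet{kumar2020}. Closest to our treatment of the behavior policy is
\citet{simao2020}, who compare an estimated baseline with the true one through
the visitation frequencies of the data. They handle the dependence between
baseline and data by appealing to positive correlation. We instead use an
inequality that holds for all policies and models at once.

\textbf{Averaging the Bellman equation.} Our Lemma~\ref{lem:avg} is a standard
idea. It contains the simulation lemma \citep{kearns2002} in the telescoped
form used in model-based RL \citep{luo2019}. It also expresses the fact,
familiar from linear programming approaches, that a nearly feasible flow nearly
determines the return of its policy \citep{abbasi2019,ozdaglar2023}. The union
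bound over sets of states is as in \citet{weissman2003}. What we add is the
observation that these tools suffice for the whole theorem.

\textbf{RL with unlabeled data.} \citet{hu2023} analyze data sharing with
pessimistic learned rewards in linear MDPs. Unlike the theorem studied here,
their guarantee bounds the gap to an optimal policy, and for a different
algorithm.

\section{Preliminaries}

\textbf{Offline RL.} Fix finite sets $\cS$ and $\cA$, a discount
$\gamma\in[0,1)$ and an initial distribution $\rho$. Distributions on $\cS$ are
row vectors and functions on $\cS$ are column vectors. For dynamics $T$, a
reward $u$ and a policy $\pi$, put $T_\pi(s,s')=\sum_a\pi(a|s)T(s'|s,a)$ and
$u_\pi(s)=\sum_a\pi(a|s)u(s,a)$. The value function is
$V=\sum_{t\ge0}\gamma^tT_\pi^tu_\pi$, the return is $J_{T,u}(\pi)=\rho V$, and
the state marginal is $d_T^\pi=(1-\gamma)\rho\sum_{t\ge0}\gamma^tT_\pi^t$. These
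definitions give
\begin{equation}\label{eq:basic}
V=u_\pi+\gamma T_\pi V,\qquad
d_T^\pi=(1-\gamma)\rho+\gamma\, d_T^\pi T_\pi,\qquad
(1-\gamma)J_{T,u}(\pi)=d_T^\pi u_\pi .
\end{equation}
We write $d_T^\pi(s,a)=d_T^\pi(s)\pi(a|s)$. The true Markov decision process
(MDP) has dynamics $P$ and mean rewards $r(s,a)\in[0,1]$, and we abbreviate
$J=J_{P,r}$ and $d^\pi=d_P^\pi$.

\textbf{Unlabeled data sharing.} The combined dataset
$\mathcal D^{\mathrm{eff}}$ has $N$ transitions $(s_i,a_i,s_i')$, some of which
carry a label $r_i$. Let $n(s,a)$ and $n(s)$ count its transitions from
$(s,a)$ and from $s$. Let $n_{\mathrm L}(s,a)$ count the labeled ones, and put
$f=n_{\mathrm L}/n$. The effective behavior policy, written
$\pi_\beta^{\mathrm{eff}}$ by \citet{yu2022}, is $\beta(a|s)=n(s,a)/n(s)$. Let
$\widehat P$ be the empirical dynamics and $\widehat r(s,a)$ the average label
at $(s,a)$. After relabeling with zero the average reward is $f\widehat r$, so
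we set $\widehat J=J_{\widehat P,f\widehat r}$ and
$\widehat d^\pi=d^\pi_{\widehat P}$. UDS returns
\begin{equation}\label{eq:uds}
\pi^*\in\arg\max_\pi\ \widehat J(\pi)-\frac{\alpha}{1-\gamma}D(\pi,\beta),
\end{equation}
where $D(\pi,\beta)$ is the mean over $s\sim\widehat d^\pi$ of a divergence
between $\pi(\cdot|s)$ and $\beta(\cdot|s)$. We need only $D(\beta,\beta)=0$.
One such divergence is
$\Dcql(\pi,\beta)(s)=\sum_a\pi(a|s)^2/\beta(a|s)-1\ge0$. Sampling error is
measured by
\[
\cE(\pi)=\E_{s\sim\widehat d^\pi}
\left[\sqrt{\frac{\Dcql(\pi,\beta)(s)+1}{n(s)}}\right].
\]

\textbf{Assumptions.} We work in the setting of
\citet[Appendix~A.1]{yu2022}. There the data are generated from the
state-action marginal of a behavior policy, which we take to mean independent
draws. We let that policy vary with $i$, so labeled and unlabeled data may have
different sources.

\begin{assumption}[Sampling]\label{as:data}
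The transitions, each with its label or lack of one, are independent. For some
fixed policies $\mu_i$, we have $(s_i,a_i)\sim d^{\mu_i}$ and
$s_i'\sim P(\cdot|s_i,a_i)$. Given $(s_i,a_i)$ and that transition $i$ is
labeled, $r_i\in[0,1]$ has mean $r(s_i,a_i)$.
\end{assumption}

\begin{assumption}[Concentration]\label{as:conc}
With probability at least $1-\delta/2$, wherever the counts are positive,
\[
|\widehat r(s,a)-r(s,a)|\le\frac{C_r}{\sqrt{n_{\mathrm L}(s,a)}},\qquad
\|\widehat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le\frac{C_P}{\sqrt{n(s,a)}} .
\]
\end{assumption}

Boundedness of the labels affects only the constants (see the end of
Appendix~\ref{app:proof}). \citet{yu2022} also assume that every pair $(s,a)$
is observed. We do not need this. Where a count is zero, set $f=0$ and define
the corresponding $\widehat r$, $\widehat P$ or $\beta$ arbitrarily. The
sampling error is read as infinite if $\widehat d^\pi$ gives mass to an
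unobserved pair.

\section{How To Prove Policy Improvement for UDS}

We first state the guarantee, then compare our proof with the original, and
finally show why the statement takes this form.

\subsection{The Guarantee with Explicit Constants}

\begin{theorem}[\textbf{Policy improvement for UDS}]\label{thm:main}
Let $\kappa=\sqrt{\tfrac12\log(6\cdot2^{|\cS|}/\delta)}$ and
\[
K_P=\tfrac12C_P\sqrt{|\cA|}+4\kappa,\qquad K_r=C_r\sqrt{|\cA|}+4\kappa .
\]
Under Assumptions~\ref{as:data} and~\ref{as:conc}, with probability at least
$1-\delta$,
\begin{equation}\label{eq:main}
\begin{aligned}
J(\pi^*)\ge J(\beta)
&-\underbrace{\frac1{1-\gamma}\sum_{s,a}
 \bigl(\widehat d^{\beta}(s,a)-\widehat d^{\pi^*}(s,a)\bigr)
 \bigl(1-f(s,a)\bigr)r(s,a)}_{\text{(a): reward bias}}\\
&-\underbrace{\left(\frac{\gamma K_P}{(1-\gamma)^2}+\frac{K_r}{1-\gamma}\right)
 \cE(\pi^*)}_{\text{(b): sampling error}}
 +\underbrace{\frac{\alpha}{1-\gamma}D(\pi^*,\beta)}_{\text{(c): policy improvement}} .
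\end{aligned}
\end{equation}
If rewards are deterministic, $K_r$ may be replaced by $0$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Terms (a) and (c) are exactly those
of \citet{yu2022}. The coefficient in (b) is their
$\mathcal O(\gamma/(1-\gamma)^2)$ made explicit. As in the last display of
their proof, it has a part due to the dynamics and a part of order
$1/(1-\gamma)$ due to noisy labels. The latter is absorbed by the former once
$\gamma\ge1/2$. Two cases deserve comment.

\textbf{(I) The usual concentration constants.} By Hoeffding's inequality and a
union bound, Assumption~\ref{as:data} implies Assumption~\ref{as:conc} with
\[
C_r=\sqrt{\tfrac12\log(8|\cS||\cA|/\delta)},\qquad
C_P=\sqrt{2\log(4|\cS||\cA|2^{|\cS|}/\delta)} .
\]
For these values and $|\cA|\ge2$, both $\kappa$ and $C_r$ are at most $C_P/2$.
Hence $K_r\le K_P\le2C_P\sqrt{|\cA|}$, and the right side is the constant that
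multiplies $\gamma/(1-\gamma)^2$ in the original proof. Thus $\kappa$ enlarges
that constant only if a smaller, problem-specific $C_P$ is used.

\textbf{(II) Arbitrary datasets.} The first two steps of our proof use only
Assumption~\ref{as:conc}. However the data were collected, they already give
\eqref{eq:main} with (b) replaced by
\begin{equation}\label{eq:arbitrary}
\sqrt{|\cA|}\left(\frac{\gamma C_P}{2(1-\gamma)^2}+\frac{C_r}{1-\gamma}\right)
\bigl(\cE(\pi^*)+\cE(\beta)\bigr).
\end{equation}

\subsection{Why Is the Proof Simpler?}

Table~\ref{tab:compare} sets the two arguments side by side. The original ends
by bounding the sampling error of $\beta$ by the expression obtained for
$\pi^*$. Everything before that point, including the imported perturbation
bound, is replaced by the one-line Lemma~\ref{lem:avg} and the two short steps
that give \eqref{eq:arbitrary}. If that last comparison were granted, we could
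stop there. It is false in general (Proposition~\ref{prop:counts}), and our
third step avoids it by using the same lemma again.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{p{0.17\textwidth}p{0.39\textwidth}p{0.33\textwidth}}
\toprule
\textbf{Part} & \textbf{\citet{yu2022}} & \textbf{This paper}\\
\midrule
Reward bias & Upper and lower reward bounds, each carried into a return bound
& One identity\\
Error for $\pi^*$ & Imported bound on $\widehat d^\pi-d^\pi$, proved by
perturbing $(I-\gamma P_\pi)^{-1}$
& Lemma~\ref{lem:avg} and Cauchy--Schwarz\\
Error for $\beta$ & Asserted to obey the bound for $\pi^*$
& Lemma~\ref{lem:avg} and Hoeffding\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Can We Expect a Stronger Statement?}

The proof of \citet{yu2022} ends with $\Dcql+1$ under the square root, as does
Theorem~3.6 of \citet{kumar2020}. Their theorem statement has $\Dcql$ alone. We
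do not prove that form, because it is false.

\begin{proposition}[\textbf{The $+1$ is necessary}]\label{prop:plusone}
Let $D=\Dcql$, $\alpha>0$ and $\eta\in(0,1)$. There are $N$ and $\gamma$ such
that the following holds for every $K>0$. For some MDP with two states, two
actions and deterministic rewards, and data satisfying
Assumption~\ref{as:data}, with probability at least $1-\eta$ every pair is
observed, $\pi^*$ is unique, and \eqref{eq:main} fails when \textup{(b)} is
replaced by
$K\,\E_{s\sim\widehat d^{\pi^*}}\bigl[\sqrt{\Dcql(\pi^*,\beta)(s)/n(s)}\,\bigr]$.
\end{proposition}

The proof is in Appendix~\ref{app:plusone}. Intuitively, the dynamics can be
misestimated at a state where $\pi^*$ and $\beta$ agree, and this can hide how
often the agent reaches a state where they disagree.

\begin{proposition}[\textbf{Concentration and coverage do not suffice}]
\label{prop:counts}
Let $D=\Dcql$, $\gamma=1/2$ and $\eta\in(0,1)$. There are $\alpha>0$ and a
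four-state MDP such that the following holds for every $K>0$. For a fully
labeled dataset with suitable prescribed positive counts,
Assumption~\ref{as:conc} holds surely with $C_r=0$ and $C_P=2$, yet with
probability at least $1-\eta$, \eqref{eq:main} fails when \textup{(b)} is
replaced by $K\cE(\pi^*)$.
\end{proposition}

The proof is in Appendix~\ref{app:counts}. Here $\beta$ often visits a poorly
sampled state that $\pi^*$ avoids. Some link between the counts and the
behavior policy, such as Assumption~\ref{as:data}, is therefore needed to
remove $\cE(\beta)$ from \eqref{eq:arbitrary}.

\section{Discussion}

We have derived the policy improvement guarantee for UDS, with its missing
``$+1$'' restored, by averaging the Bellman equation three times. Relabeling
with zero enters only through one identity. The learning algorithm enters only
through the fact that $\pi^*$ scores at least as well as $\beta$ in
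\eqref{eq:uds}, so the guarantee also covers any approximate solver with this
property. Like the original, our analysis is tabular. For dependent data,
\eqref{eq:arbitrary} remains valid, and only the three estimates in
\eqref{eq:hoeffding} would have to be established anew.

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2019)]{abbasi2019}
Y.~Abbasi-Yadkori, P.~L. Bartlett, X.~Chen, and A.~Malek.
Large-scale Markov decision problems via the linear programming dual.
arXiv:1901.01992, 2019.

\bibitem[Achiam et~al.(2017)]{achiam2017}
J.~Achiam, D.~Held, A.~Tamar, and P.~Abbeel.
Constrained policy optimization. In \emph{ICML}, 2017.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Hu et~al.(2023)]{hu2023}
H.~Hu, Y.~Yang, Q.~Zhao, and C.~Zhang.
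The provable benefits of unsupervised data sharing for offline reinforcement
learning. In \emph{ICLR}, 2023. arXiv:2302.13493.

\bibitem[Kearns and Singh(2002)]{kearns2002}
M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49:209--232, 2002.

\bibitem[Kumar et~al.(2020)]{kumar2020}
A.~Kumar, A.~Zhou, G.~Tucker, and S.~Levine.
Conservative Q-learning for offline reinforcement learning.
In \emph{NeurIPS}, 2020. arXiv:2006.04779.

\bibitem[Laroche et~al.(2019)]{laroche2019}
R.~Laroche, P.~Trichelair, and R.~Tachet des Combes.
Safe policy improvement with baseline bootstrapping. In \emph{ICML}, 2019.

\bibitem[Luo et~al.(2019)]{luo2019}
Y.~Luo, H.~Xu, Y.~Li, Y.~Tian, T.~Darrell, and T.~Ma.
Algorithmic framework for model-based deep reinforcement learning with
theoretical guarantees. In \emph{ICLR}, 2019.

\bibitem[Ozdaglar et~al.(2023)]{ozdaglar2023}
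A.~Ozdaglar, S.~Pattathil, J.~Zhang, and K.~Zhang.
Offline reinforcement learning via linear-programming with error-bound induced
constraints. arXiv:2212.13861, 2023.

\bibitem[Petrik et~al.(2016)]{petrik2016}
M.~Petrik, Y.~Chow, and M.~Ghavamzadeh.
Safe policy improvement by minimizing robust baseline regret.
arXiv:1607.03842, 2016.

\bibitem[Sim\~ao et~al.(2020)]{simao2020}
T.~D. Sim\~ao, R.~Laroche, and R.~Tachet des Combes.
Safe policy improvement with an estimated baseline policy.
In \emph{AAMAS}, 2020. arXiv:1909.05236.

\bibitem[Weissman et~al.(2003)]{weissman2003}
T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger.
Inequalities for the $L_1$ deviation of the empirical distribution.
Technical report, HP Laboratories, 2003.

\bibitem[Yu et~al.(2021)]{yu2021}
T.~Yu, A.~Kumar, Y.~Chebotar, K.~Hausman, S.~Levine, and C.~Finn.
Conservative data sharing for multi-task offline reinforcement learning.
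In \emph{NeurIPS}, 2021. arXiv:2109.08128.

\bibitem[Yu et~al.(2022)]{yu2022}
T.~Yu, A.~Kumar, Y.~Chebotar, K.~Hausman, C.~Finn, and S.~Levine.
How to leverage unlabeled data in offline reinforcement learning.
In \emph{ICML}, 2022. arXiv:2202.01741.

\end{thebibliography}

\appendix
\section{Proofs for the Analysis of UDS}

\subsection{Notation and the Averaging Lemma}\label{app:lemma}

For a difference $x$ of two distributions on $\cS$, let
$\|x\|=\frac12\|x\|_1=\max_{B\subseteq\cS}x(B)$. Then $|xg|\le M\|x\|$ whenever
$0\le g\le M$, and so $\|xT_\pi\|\le\|x\|$. We use the inequality of
\citet{hoeffding1963} in this form: an average of $N$ independent
$[0,1]$-valued variables exceeds its mean by more than $\kappa/\sqrt N$ with
probability at most $e^{-2\kappa^2}$, and likewise for the lower tail.

\begin{lemma}[\textbf{Averaged Bellman equation}]\label{lem:avg}
Let $w,w'$ be distributions on $\cS$ with $w=(1-\gamma)\rho+\gamma w'$. For all
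dynamics $T$, rewards $0\le u\le1$ and policies $\pi$,
\[
\bigl|(1-\gamma)J_{T,u}(\pi)-wu_\pi\bigr|\le\frac{\gamma}{1-\gamma}\,\|wT_\pi-w'\| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:basic},
$(1-\gamma)\rho V=wV-\gamma w'V=wu_\pi+\gamma(wT_\pi-w')V$, and
$0\le V\le\frac1{1-\gamma}$.
\end{proof}

\subsection{Policy Improvement for UDS: Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}
\textbf{Step 1: Separating the reward bias.} Put $\widetilde r_i=r_i$ if
transition $i$ is labeled, and $\widetilde r_i=r(s_i,a_i)$ otherwise. The
average of these completed labels at each pair is
$\widetilde r=f\widehat r+(1-f)r\in[0,1]$. Let
$\widetilde J=J_{\widehat P,\widetilde r}$. By \eqref{eq:basic},
$\widetilde J(\pi)=\widehat J(\pi)+\frac1{1-\gamma}\E_{\widehat d^\pi}[(1-f)r]$
for every $\pi$. Comparing $\pi^*$ with $\beta$ in \eqref{eq:uds} gives
\begin{equation}\label{eq:step1}
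\widetilde J(\pi^*)-\widetilde J(\beta)
=\widehat J(\pi^*)-\widehat J(\beta)-\text{(a)}\ \ge\ \text{(c)}-\text{(a)} .
\end{equation}

\textbf{Step 2: Evaluating the learned policy.} Work on the event of
Assumption~\ref{as:conc}. At every observed pair,
$|\widetilde r-r|=f|\widehat r-r|\le C_r\sqrt{n_{\mathrm L}}/n\le C_r/\sqrt n$.
Let $\pi$ be any policy with $\cE(\pi)<\infty$. Apply Lemma~\ref{lem:avg} to
$(P,r)$ with $w=\widehat d^\pi$ and $w'=\widehat d^\pi\widehat P_\pi$. Since
$(1-\gamma)\widetilde J(\pi)=\widehat d^\pi\widetilde r_\pi$,
\begin{align}
(1-\gamma)\bigl|J(\pi)-\widetilde J(\pi)\bigr|
&\le\frac{\gamma}{1-\gamma}\bigl\|\widehat d^\pi(P_\pi-\widehat P_\pi)\bigr\|
 +\bigl|\widehat d^\pi(r_\pi-\widetilde r_\pi)\bigr|\notag\\
&\le\left(\frac{\gamma C_P}{2(1-\gamma)}+C_r\right)
 \E_{s\sim\widehat d^\pi}\sum_a\frac{\pi(a|s)}{\sqrt{n(s)\beta(a|s)}}\notag\\
&\le\left(\frac{\gamma C_P}{2(1-\gamma)}+C_r\right)\sqrt{|\cA|}\;\cE(\pi),
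\label{eq:step2}
\end{align}
where the last line is Cauchy--Schwarz over $a$.

\textbf{Step 3: Evaluating the behavior policy.} Now let $w$ and $w'$ be the
laws of $s_i$ and of $s_i'$, averaged over $i$. Averaging the middle identity
of \eqref{eq:basic} over the policies $\mu_i$ gives
$w=(1-\gamma)\rho+\gamma w'$. Let $q(s)=n(s)/N$. Since
$q(s)\beta(a|s)=n(s,a)/N$, for every $B\subseteq\cS$ we have
\begin{align*}
(qP_\beta)(B)&=\tfrac1N\textstyle\sum_iP(B|s_i,a_i), &
qr_\beta&=\tfrac1N\textstyle\sum_ir(s_i,a_i),\\
(q\widehat P_\beta)(B)&=\tfrac1N\textstyle\sum_i\mathbf 1\{s_i'\in B\}, &
q\widetilde r_\beta&=\tfrac1N\textstyle\sum_i\widetilde r_i .
\end{align*}
These four quantities, and $q(B)$, are averages of independent $[0,1]$-valued
variables. The two on the left have mean $w'(B)$, the two on the right have a
common mean $\bar r$, and $q(B)$ has mean $w(B)$. Put
$\varepsilon=\kappa/\sqrt N$. Apply Hoeffding's inequality to the upper tails
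for all $B\ne\emptyset,\cS$, and to both tails of the two reward averages. This
makes $3(2^{|\cS|}-2)+4$ events, of total probability at most
$3\cdot2^{|\cS|}e^{-2\kappa^2}=\delta/2$. Outside them, both models
$(T,u)\in\{(P,r),(\widehat P,\widetilde r)\}$ satisfy
\begin{equation}\label{eq:hoeffding}
\|q-w\|\le\varepsilon,\qquad \|qT_\beta-w'\|\le\varepsilon,\qquad
|qu_\beta-\bar r|\le\varepsilon .
\end{equation}
By the triangle inequality, $\|wT_\beta-w'\|\le2\varepsilon$ and
$|wu_\beta-\bar r|\le2\varepsilon$. Lemma~\ref{lem:avg}, applied once in each
model, now gives
\begin{equation}\label{eq:step3}
(1-\gamma)\bigl|J(\beta)-\widetilde J(\beta)\bigr|
\le\frac{4\gamma\varepsilon}{1-\gamma}+|wr_\beta-w\widetilde r_\beta|
\le\frac{4\gamma\varepsilon}{1-\gamma}+4\varepsilon .
\end{equation}

\textbf{Combining the steps.} Both events hold with probability at least
$1-\delta$. Since $n(s)\le N$ and $\Dcql\ge0$, we have
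$\varepsilon\le\kappa\,\cE(\pi^*)$. So \eqref{eq:step2} and \eqref{eq:step3}
give
$|J(\pi^*)-\widetilde J(\pi^*)|+|J(\beta)-\widetilde J(\beta)|\le\text{(b)}$,
and \eqref{eq:step1} yields \eqref{eq:main}. If rewards are deterministic then
$\widetilde r=r$, so the terms $C_r$ in \eqref{eq:step2} and $4\varepsilon$ in
\eqref{eq:step3} are absent.
\end{proof}

\textbf{Arbitrary datasets.} To obtain \eqref{eq:arbitrary}, skip Step~3 and
apply \eqref{eq:step2} to both $\pi^*$ and $\beta$.

\textbf{Unbounded labels.} Suppose that only the mean rewards lie in $[0,1]$.
Steps~1 and~2 do not use the range of $\widetilde r$, and Step~2 shows
$|\widetilde r-r|\le C_r$. By rescaling, Lemma~\ref{lem:avg} then applies to
$\widetilde r$ with an extra factor $1+2C_r$. In Step~3, replace the two reward
estimates by
\[
|wr_\beta-w\widetilde r_\beta|
\le C_r\|w-q\|+\frac{C_r}{N}\sum_{s,a}\sqrt{n(s,a)}
\le\frac{C_r\bigl(\kappa+\sqrt{|\cS||\cA|}\bigr)}{\sqrt N}.
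\]
The theorem follows with $K_P=\frac12C_P\sqrt{|\cA|}+4(1+C_r)\kappa$ and
$K_r=C_r\bigl(\sqrt{|\cA|}+\kappa+\sqrt{|\cS||\cA|}\bigr)$.

\subsection{Why Is the $+1$ Needed? Proof of Proposition~\ref{prop:plusone}}
\label{app:plusone}

\begin{proof}
\textbf{The MDP and the data.} Take states $x,y$ and actions $1,2$. At $x$,
both actions pay $0$, move to $y$ with probability $1-\gamma$, and otherwise
stay. The state $y$ is absorbing, with $r(y,1)=\frac12$ and $r(y,2)=1$. Let
$\gamma\ge\frac12$ and $\rho(y)=\lambda\in(0,\frac13]$. By \eqref{eq:basic},
every policy has $d^\pi(x)=\frac{1-\lambda}{1+\gamma}\in[\frac13,\frac23]$.

Draw $N$ transitions from the marginal of the uniform policy, and label those
with action $1$. With probability at least $1-4(5/6)^N-N(1-\gamma)$, all four
pairs are observed and no transition from $x$ to $y$ is. Choose $N$, and then
$\gamma$, so that this is at least $1-\eta$. Neither choice depends on
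$\lambda$, and neither do the constants of case~(I), with which
Assumption~\ref{as:conc} holds.

\textbf{The learned policy.} On this event both states are absorbing under
$\widehat P$, so $\widehat d^\pi=\rho$ for every $\pi$. Write
$b=\beta(1|y)\in(0,1)$ and $t=\pi(1|y)-b$. The objective in \eqref{eq:uds},
multiplied by $1-\gamma$, is
\[
-(1-\lambda)\,\alpha\Dcql(\pi,\beta)(x)
+\lambda\left(\frac{b+t}{2}-\frac{\alpha t^2}{b(1-b)}\right).
\]
Its unique maximizer agrees with $\beta$ at $x$ and has $t>0$.

\textbf{The violation.} In the true MDP,
$(1-\gamma)(J(\beta)-J(\pi^*))=d^\beta(y)\,t/2\ge t/6$. On the other hand,
$\text{(a)}=\lambda t/(1-\gamma)$ and $\text{(c)}\ge0$. The proposed sampling
error is $K\lambda t/\sqrt{n(y)b(1-b)}\le\sqrt2K\lambda t$, because
$n(y)b(1-b)=n(y,1)n(y,2)/n(y)\ge\frac12$. The proposed inequality would thus
force $\frac16\le\lambda(1+\sqrt2K)$, which is false for small $\lambda$.
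\end{proof}

\subsection{Why Is the Sampling Assumption Needed? Proof of
Proposition~\ref{prop:counts}}\label{app:counts}

\begin{proof}
Put $p=\eta/2$ and $\alpha=p/16$. The agent starts at $x$, where action $1$
pays $p/4$ and leads to $z$, and action $2$ pays $0$ and leads to $y$. At $y$,
both actions pay $0$ and lead to $g$ with probability $p$ and to $z$ otherwise.
The states $g$ and $z$ are absorbing and pay $1$ and $0$ respectively. Sample
each pair at $y$ once and every other pair $m$ times, all with labels. Then
$\beta$ is uniform, $\text{(a)}=0$, and Assumption~\ref{as:conc} holds surely
with $C_r=0$ and $C_P=2$.

With probability $(1-p)^2\ge1-\eta$, both samples at $y$ lead to $z$. Writing
$t=\pi(1|x)-\frac12$, the objective in \eqref{eq:uds} is then
$\frac p4(\frac12+t-t^2)$ minus nonnegative penalties at the other states,
which vanish if $\pi=\beta$ there. Every maximizer therefore has $t=\frac12$
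and never visits $y$. As $\Dcql\le1$ against the uniform policy,
$\cE(\pi^*)\le1/\sqrt m$. But $J(\pi^*)=p/4$, $J(\beta)=3p/8$ and
$\text{(c)}\ge0$, so the inequality fails once $K/\sqrt m<p/8$.
\end{proof}

\end{document}
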